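\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Tensor Decompositions for Portfolio Optimization with Quantum and Quantum-Inspired Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor-decomposed quantum circuits represent the solution of a partial differential equation (PDE) efficiently when that solution has a small tensor rank and a small scaling factor. We prove both properties for a fully nonlinear Hamilton--Jacobi--Bellman (HJB) PDE in arbitrary dimension. The PDE describes Merton's portfolio problem with a general smooth utility and $D$ stochastic volatility factors, independent of one another and of the price noise. If the Sharpe ratio and the relative risk aversion are bounded above and below, the value function and the optimal risk tolerance have mean-square $\eps$-approximations whose rank and scaling factor are polynomial in $1/\eps$ and \emph{independent of $D$}. The correlation matrix of the assets is arbitrary, and the horizon need not be short. Polynomial growth in $1/\eps$ is necessary. Exact decompositions are exceptional: with constant coefficients and a nonnegative interest rate, they exist only for power and logarithmic utility. The approximation theorem gives quantum circuits with a dimension-free number of measurements. Its proof also gives a classical algorithm that evaluates the solution from polynomially many simulations of the factors.
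\end{abstract}

\section{Introduction}

\paragraph{Classical challenges}
An investor facing many sources of risk has to solve a PDE in many variables. In Merton's portfolio problem \cite{Merton}, the largest attainable expected utility satisfies an HJB PDE, and its derivatives determine the optimal portfolio. Two classical reductions simplify this PDE. In a complete market, convex duality makes it linear \cite{KLS,CH}. For power utility, the wealth variable separates from the others \cite{Zar}. Neither reduction applies when volatility is random and risk aversion varies with wealth. The PDE is then fully nonlinear, with one more variable for each volatility factor, and the size of a grid is exponential in the number $D$ of factors.

\paragraph{Quantum opportunities}
Quantum physics-informed neural networks (QPINNs) approximate a PDE solution by the output of a parameterized circuit. Circuits for general multivariate polynomials are exponentially large \cite{Yu}. Wang, Lisser, Sreekumar and Toffano \cite{WLST} therefore proposed circuits for sums of $R$ products of univariate polynomials of degree $L$. Their circuit has depth $O(RDL\log R)$ and returns the sum divided by a scaling factor $\Lambda$. Evaluating the same sum classically gives a quantum-inspired model. Both performed well in their experiments on the Merton PDE.

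\paragraph{Quantum limitations}
The efficiency of this approach rests on two properties of the unknown solution. Its rank $R$ must be moderate. So must $\Lambda$, because accuracy $\eps$ takes on the order of $\Lambda^2/\eps^2$ measurements. The benchmarks in \cite{WLST} have power utility, closed-form solutions and at most three inputs, and rigorous approximation bounds are left there for future work. This leaves open whether the required structure is present in the portfolio problems that need a numerical solver.

\paragraph{Our approaches}
We join the given problem to logarithmic utility in a constant market, through a path with parameter $\lambda\in[0,1]$. At $\lambda=0$, the $n$th Taylor coefficient of the solution is an average of product functions with weight at most $C^n$. The Taylor series need not converge at $\lambda=1$. However, we prove that the solution is holomorphic in a complex neighborhood of the whole path, whose width does not depend on $D$. The reason is that, after conditioning on the factors, each linearized equation has only one space variable. A conformal map then recovers the solution from $O(\log(1/\eps))$ coefficients, at total weight $C^{O(\log(1/\eps))}$, which is polynomial in $1/\eps$.

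\subsection*{Related works}

Tensor formats have been used for linearly solvable HJB equations \cite{HDB} and for nonlinear feedback control, with rank estimates for linear dynamics \cite{DKK}. Rank bounds are known for linear elliptic PDEs \cite{DDGS}, and separable approximations of value functions are known under a decaying-sensitivity hypothesis \cite{SSKG}. Multivariate quantum signal processing \cite{JWYZ} gives circuits for a prescribed polynomial, and so also needs structural information about the solution.

Multilevel Picard methods avoid the curse of dimensionality for semilinear PDEs \cite{HJK}. Branching representations allow nonlinearities in the gradient \cite{HOTTW} and in higher derivatives \cite{NPP}, under integrability conditions that are typically verified for short horizons or small nonlinearities. For general utility with stochastic volatility, asymptotic expansions are available \cite{FSZ,LS}. We know of no earlier bound for this problem, on either rank or running time, that is polynomial in both $D$ and $1/\eps$.

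Several ingredients of our proof come from elsewhere. The conformal resummation is Barvinok's interpolation method \cite{Barvinok}. Paying an exponential price for logarithmically many orders is also the mechanism behind polynomial complexity in diagrammatic Monte Carlo \cite{Rossi}. The implicit function theorem was used to obtain holomorphy for parametric PDEs in \cite{CCS}. Our sampler is related to the branching methods above, and the passage from an average to a short sum is Maurey's argument \cite{Pisier,Barron}. The new estimates are the dimension-free continuation for the HJB PDE and the weight bound for its Taylor coefficients.

\subsection*{Main contribution}
\begin{itemize}
\item We prove that the value function and the optimal risk tolerance have approximate rank and scaling factor $\eps^{-O(1)}$, independently of the number of factors. A dimension-free rank bound cannot be smaller than order $\eps^{-2}$.
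\item We derive quantum circuits with uniform error guarantees, and a classical algorithm of polynomial cost that requires no training.
\item We characterize the utilities for which the constant-coefficient solution has finite rank.
\end{itemize}

Section~\ref{sec:background} describes the market and the approximating functions. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Merton portfolio optimization}

Let $B$ be a standard Brownian motion in $\R^d$. The factor process $Y$ is a time-homogeneous c\`adl\`ag Markov process on a Polish space $S$, with Borel transition operators $P_s$. As in the Hull--White model \cite{HW}, $Y$ is independent of $B$. Given an interest rate $r$ and a Borel market price of risk $\vartheta:S\to\R^d$, wealth evolves by
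\[
dX_s=X_s\big[(r+\beta_s\cdot\vartheta(Y_s))\,ds+\beta_s\cdot dB_s\big].
\]
The investor chooses the exposure $\beta$, a bounded process that is progressively measurable for the filtration of $(B,Y)$. The value function is
\[
v(t,x,y)=\sup_\beta\E\big[U(X_T)\mid X_t=x,\ Y_t=y\big].
\]
Write $\Theta=|\vartheta|^2$ for the squared maximal Sharpe ratio and $\mathcal L$ for the generator of $Y$. The HJB PDE is
\begin{equation}\label{eq:hjb}
\partial_tv+\mathcal Lv+rx\,v_x-\frac{\Theta(y)}2\,\frac{v_x^2}{v_{xx}}=0,\qquad v(T,x,y)=U(x).
\end{equation}
The optimal exposure is $\beta=\varrho\,\vartheta$, where $\varrho=-v_x/(xv_{xx})$ is the \emph{risk tolerance}.

We fix $K\ge2$ and make the following assumptions.
\begin{itemize}
\item[(A1)] $T\le K$, $|r|\le K$ and $1/K\le\Theta\le K$.
\item[(A2)] $U\in C^4(0,\infty)$ has $U'>0$ and is normalized by $U(1)=0$, $U'(1)=1$. Its relative risk aversion $\gamma(u)=-e^uU''(e^u)/U'(e^u)$ satisfies $1/K\le\gamma\le K$ and $|\gamma'|,|\gamma''|\le K$.
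\end{itemize}
Under these assumptions, Appendix~\ref{app:hjb} solves \eqref{eq:hjb} in integral form and verifies optimality. We approximate the solution on
\[
\Omega=[0,T]\times[1/K,K]\times S.
\]
Throughout, $C$ and $\nu$ denote positive constants that depend only on $K$ and may change from line to line.

\subsection{Tensor-decomposed functions}

\begin{definition}[Tensor-decomposed function]
A \emph{product function} is $g(z)=\prod_jg_j(z_j)$, with complex Borel factors satisfying $|g_j|\le1$. A \emph{tensor-decomposed function} of rank $R$ and scaling factor $\Lambda$ is
\[
p=\operatorname{Re}\sum_{i=1}^Rc_ig^{(i)},\qquad\sum_i|c_i|\le\Lambda,
\]
where the $g^{(i)}$ are product functions.
\end{definition}

\begin{definition}[Weight]
A function $f$ has \emph{weight at most $M$} if $f(z)=\E[c\,g(z)]$ for all $z$, where $c$ is a complex random variable with $\E|c|^2\le M^2$ and $g$ is a jointly measurable random product function.
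\end{definition}

The rank bound uses one further assumption.
\begin{itemize}
\item[(A3)] $S=S_1\times\dots\times S_D$, the coordinates of $Y$ are independent Markov processes, and $e^{-\Theta}$ has weight at most $K$.
\end{itemize}
The weight condition holds automatically when each asset has its own factor and the correlation matrix is constant (Section~\ref{sec:correlated}).

\section{Main results}\label{sec:results}

\subsection{Resource summary}

Table~\ref{tab:summary} collects the bounds. Time and wealth count as two further variables of the decomposition.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem & Error & Rank & Scaling factor & Reference\\
\midrule
Constant market, constant $\gamma$ & exact & $\le2$ & $O(1)$ & \cite{Merton}\\
Constant market, other $\gamma$, $r\ge0$ & exact & $\infty$ & -- & Theorem~\ref{thm:exact}\\
$D$ factors, general $\gamma$ & $L^2$ & $\eps^{-O(1)}$ & $\eps^{-O(1)}$ & Theorem~\ref{thm:main}\\
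$D$ factors, worst case & $L^2$ & $\Omega(\eps^{-2})$ & -- & Proposition~\ref{prop:lower}\\
$D$ factors, degree $L$ & uniform & $\eps^{-O(1)}D\log L$ & $\eps^{-O(1)}$ & Corollary~\ref{cor:circuit}\\
\bottomrule
\end{tabular}
\caption{Tensor decompositions of the Merton value function, for fixed $K$.}
\label{tab:summary}
\end{table}

\subsection{Exact decomposition}

We start with the constant market of the first experiment in \cite{WLST}.

\begin{theorem}[Finite rank characterizes constant risk aversion]\label{thm:exact}
Let $\Theta>0$ be constant, let $r\ge0$, and assume (A2). Then $v(t,x)$ is a finite sum $\sum_ia_i(t)b_i(x)$ on some nonempty open rectangle if and only if $\gamma$ is constant.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Thus no choice of rank gives an exact solution for a utility other than a power or the logarithm.

\subsection{Approximate decomposition}

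Our main result shows that approximate low rank persists far beyond these utilities.

\begin{theorem}[Dimension-free tensor decomposition]\label{thm:main}
Assume (A1)--(A3). Let $f$ be $v$ or $\varrho$, and let $0<\eps<1$.
\begin{enumerate}
\item[(i)] There is a function $f_\eps$ of $(t,x,y_1,\dots,y_D)$, of weight at most $C\eps^{-\nu}$, with $\sup_\Omega|f-f_\eps|\le\eps$.
\item[(ii)] For every probability measure $\mathbb P$ on $\Omega$ there is a tensor-decomposed function $p$ with
\[
\|f-p\|_{L^2(\mathbb P)}\le\eps,\qquad R\le C\eps^{-\nu},\qquad\Lambda\le C\eps^{-\nu}.
\]
\end{enumerate}
The constants depend only on $K$. In particular, they do not depend on $D$, on the number of assets, on the dynamics of the factors, or on $\mathbb P$.
\end{theorem}

The proof is in Appendices~\ref{app:hjb} and~\ref{app:tensor}. The factors may diffuse, jump or stay constant, and no regularity in $y$ is required. The collocation measure $\mathbb P$ need not be a product measure.

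\begin{proposition}[Polynomial rank is necessary]\label{prop:lower}
For every $0<\eps\le1/3$ there are a market satisfying (A1)--(A3) with $K=4$ and a measure $\mathbb P$ such that $\|v-p\|_{L^2(\mathbb P)}\le\eps$ forces $p$ to have rank greater than $1/(40\eps^2)$.
\end{proposition}

The proof is in Appendix~\ref{app:exact}.

\subsection{Quantum circuit implementation}

We use the circuit layout of \cite[Theorem~3]{WLST} with one change. That theorem assumes real factors bounded by $1/2$, and rescaling every factor in this way would multiply $\Lambda$ by $2^{D+2}$. We instead implement each factor by generalized quantum signal processing \cite{MW}, which allows complex factors bounded by $1$ on the same two qubits.

\begin{corollary}[Quantum circuit for the value function]\label{cor:circuit}
Assume (A1)--(A3) with $S_j=[-1,1]$. Suppose that on $\Omega$ the function $v$ is $H$-Lipschitz in $y$ for the Euclidean norm, with $H\ge1$. For $0<\eps<1$ there are
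\[
L\le CH^2D\eps^{-2},\qquad R\le C\eps^{-\nu}D\log(L+1),\qquad\Lambda\le C\eps^{-\nu},
\]
and a circuit $W$ of width $2(D+2)+\lceil\log_2R\rceil+1$ and depth $O(RDL\log R)$ such that
\[
\sup_{z\in\Omega}\big|\Lambda\langle0|W(z)^\dagger Z^{(0)}W(z)|0\rangle-v(z)\big|\le\eps .
\]
Here $Z^{(0)}$ is the Pauli $Z$ observable on the first qubit.
\end{corollary}

The proof is in Appendix~\ref{app:tensor}. The number $O(\Lambda^2/\eps^2)$ of measurements is independent of $D$. The added entangling layer of \cite{WLST} is not needed.

\subsection{Quantum-inspired solver}

The decomposition is produced by an explicit random recursion. Running this recursion at one point needs no product structure at all. We count exact real operations, including elementary functions and uniform or Gaussian draws.

\begin{theorem}[Classical evaluation at polynomial cost]\label{thm:algorithm}
Assume (A1) and (A2). There is a randomized algorithm that, given $(t,x,y)\in\Omega$ and $0<\eps<1$, estimates $v(t,x,y)$ and $\varrho(t,x,y)$ with root-mean-square error at most $\eps$. It uses at most $C\eps^{-\nu}$ real operations, evaluations of $U,U',\gamma,\gamma',\Theta$, and draws from the transition laws of $Y$.
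\end{theorem}

The proof is in Appendix~\ref{app:tensor}. The dimension enters only through the price of one draw of $Y$ and one evaluation of $\Theta$.

\section{Examples}\label{sec:examples}

\subsection{Correlated assets with stochastic volatility}\label{sec:correlated}

Consider $D$ assets with an arbitrary invertible correlation matrix $\Gamma$. Asset $j$ has expected return $\mu_j(Y_j)$ and volatility $\sigma_j(Y_j)$, with independent Markov factors $Y_j$. If $\theta_j=(\mu_j-r)/\sigma_j$, then $\Theta=\theta^{\mathsf T}\Gamma^{-1}\theta$ and
\[
e^{-\Theta(y)}=\E\prod_{j=1}^De^{iZ_j\theta_j(y_j)},\qquad Z\sim\mathcal N(0,2\Gamma^{-1}).
\]
Hence $e^{-\Theta}$ has weight at most $1$ and (A3) holds. Constant factors give the $D$-asset version of the experiment in \cite{WLST} where volatility is an input variable.

\subsection{Aggregated and dependent factors}

The weight condition also holds for $\Theta(y)=\Phi(\sum_jh_j(y_j))$ whenever $e^{-\Phi}$ is the Fourier transform of a measure of total variation at most $K$. The functions $h_j$ may be vector-valued and of any size, so the influence of the factors need not decay with $j$.

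If $e^{-\Theta}$ is itself such a Fourier transform on $\R^D$, then $Y$ may be any Ornstein--Uhlenbeck process, with dependent coordinates. Its transition operators send plane waves to multiples of plane waves, which is all that Appendix~\ref{app:tensor} needs.

\subsection{Financial interpretation}

The bound on $\Theta$ says that adding assets does not create arbitrarily good deals. Assumption (A2) allows different attitudes to risk at low and high wealth, as with $U'(x)=(x^{-a}+x^{-b})/2$ for $a,b>0$. The investor holds the growth-optimal portfolio multiplied by $\varrho$. For power utility this multiplier is constant. Otherwise it can depend on all the factors, through their effect on future investment opportunities. Theorem~\ref{thm:main} shows that this dependence has a short separated description in a market of any size.

\section{Conclusion}\label{sec:conclusion}

For a class of high-dimensional, fully nonlinear portfolio problems, the low-rank hypothesis behind tensor-decomposed QPINNs can be proved, and the scaling factor is controlled as well. The same argument gives a classical solver. For fixed $K$ and efficiently simulable markets, evaluating these value functions to inverse-polynomial accuracy therefore admits no superpolynomial quantum speedup.

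Three limitations remain. Our exponent $\nu$ grows very rapidly with $K$, so the bounds establish polynomial complexity but do not give practical parameter choices. The proof needs the factors to be independent of the price noise, which excludes the leverage effect. Finally, we construct the approximation by sampling, and we do not show that gradient descent on a physics-informed loss finds it.

\begin{thebibliography}{99}\small
\bibitem{Merton} R.~C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Rev. Econ. Stat.} 51 (1969).
\bibitem{KLS} I.~Karatzas, J.~Lehoczky, S.~Shreve, Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon, \emph{SIAM J. Control Optim.} 25 (1987).
\bibitem{CH} J.~Cox, C.-F. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, \emph{J. Econ. Theory} 49 (1989).
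\bibitem{Zar} T.~Zariphopoulou, A solution approach to valuation with unhedgeable risks, \emph{Finance Stoch.} 5 (2001).
\bibitem{Yu} Z.~Yu, Q.~Chen, Y.~Jiao, Y.~Li, X.~Lu, X.~Wang, J.~Z. Yang, Non-asymptotic approximation error bounds of parameterized quantum circuits, arXiv:2310.07528.
\bibitem{WLST} L.~Wang, A.~Lisser, S.~Sreekumar, Z.~Toffano, Learning PDEs for portfolio optimization with quantum physics-informed neural networks, arXiv:2604.03346.
\bibitem{HDB} M.~Horowitz, A.~Damle, J.~Burdick, Linear Hamilton Jacobi Bellman equations in high dimensions, arXiv:1404.1089.
\bibitem{DKK} S.~Dolgov, D.~Kalise, K.~Kunisch, Tensor decomposition methods for high-dimensional Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Sci. Comput.} 43 (2021).
\bibitem{DDGS} W.~Dahmen, R.~DeVore, L.~Grasedyck, E.~S\"uli, Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations, \emph{Found. Comput. Math.} 16 (2016).
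\bibitem{SSKG} M.~Sperl, L.~Saluzzi, D.~Kalise, L.~Gr\"une, Separable approximations of optimal value functions and their representation by neural networks, arXiv:2502.08559.
\bibitem{JWYZ} M.~Jing, X.~Wang, Z.~Yu, L.~Zhang, Multivariate quantum signal processing with optimal query complexity, arXiv:2610.03393.
\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, P.~von Wurstemberger, Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations, \emph{Proc. R. Soc. A} 476 (2020).
\bibitem{HOTTW} P.~Henry-Labord\`ere, N.~Oudjane, X.~Tan, N.~Touzi, X.~Warin, Branching diffusion representation of semilinear PDEs and Monte Carlo approximation, \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 55 (2019).
\bibitem{NPP} J.~Y. Nguwi, G.~Penent, N.~Privault, A fully nonlinear Feynman--Kac formula with derivatives of arbitrary orders, \emph{J. Evol. Equ.} 23 (2023).
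\bibitem{FSZ} J.-P. Fouque, R.~Sircar, T.~Zariphopoulou, Portfolio optimization and stochastic volatility asymptotics, \emph{Math. Finance} 27 (2017).
\bibitem{LS} M.~Lorig, R.~Sircar, Portfolio optimization under local-stochastic volatility: coefficient Taylor series approximations and implied Sharpe ratio, \emph{SIAM J. Financial Math.} 7 (2016).
\bibitem{Barvinok} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer, 2016.
\bibitem{Rossi} R.~Rossi, N.~Prokof'ev, B.~Svistunov, K.~Van Houcke, F.~Werner, Polynomial complexity despite the fermionic sign, \emph{EPL} 118 (2017).
\bibitem{CCS} A.~Chkifa, A.~Cohen, C.~Schwab, Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs, \emph{J. Math. Pures Appl.} 103 (2015).
\bibitem{Pisier} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, \emph{S\'eminaire d'analyse fonctionnelle} (1980--81).
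\bibitem{Barron} A.~Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inf. Theory} 39 (1993).
\bibitem{HW} J.~Hull, A.~White, The pricing of options on assets with stochastic volatilities, \emph{J. Finance} 42 (1987).
\bibitem{MW} D.~Motlagh, N.~Wiebe, Generalized quantum signal processing, \emph{PRX Quantum} 5 (2024), 020368.
\bibitem{Lorenzi} L.~Lorenzi, Optimal Schauder estimates for parabolic problems with data measurable with respect to time, \emph{SIAM J. Math. Anal.} 32 (2000).
\bibitem{KP} N.~V. Krylov, E.~Priola, Elliptic and parabolic second-order PDEs with growing coefficients, \emph{Comm. Partial Differential Equations} 35 (2010).
\bibitem{LSU} O.~Ladyzhenskaya, V.~Solonnikov, N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, 1968.
\end{thebibliography}

\appendix

\section{HJB solution derivation}\label{app:hjb}

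This appendix uses only (A1) and (A2).

\subsection{The marginal value}

The substitution $v(t,x,y)=\bar v(t,xe^{r(T-t)},y)$ reduces the problem to $r=0$. We use the logarithm $u$ of the new wealth variable, and primes on functions of $u$ denote $\partial_u$. Define
\[
(\cI f)(t,u,\cdot)=\int_0^{T-t}P_sf(t+s,u,\cdot)\,ds .
\]
We interpret $(\partial_t+\mathcal L)w+f=0$, with terminal value $g(u)$, as $w=g+\cI f$.

Put $\omega(u)=U'(e^u)$, so that $\omega'=-\gamma\omega$. Formally differentiating \eqref{eq:hjb} gives, for $m(t,u,y)=\bar v_x(t,e^u,y)$,
\begin{equation}\label{eq:m}
m=\omega+\cI\Big(\frac\Theta2\big[\rho^2(m''-m')-2m\big]\Big),\qquad\rho=-\frac m{m'} .
\end{equation}
With $m=\omega\psi$, this is equivalent to
\begin{equation}\label{eq:psi}
\psi=1+\cI F(\psi),
\end{equation}
where
\begin{equation}\label{eq:F}
F(\psi)=\frac\Theta2\Big[\rho^2\big(\psi''-(2\gamma+1)\psi'+(\gamma^2+\gamma-\gamma')\psi\big)-2\psi\Big],\qquad\rho=\frac{\psi}{\gamma\psi-\psi'} .
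\end{equation}
We solve \eqref{eq:psi} and then recover $v$ in Lemma~\ref{lem:verify}.

\subsection{Linear equations}

We use two classical results for equations in $(t,u)$ alone.

\begin{itemize}
\item[(S)] \emph{Schauder theory} \cite{Lorenzi,KP}. Fix $0<\alpha<1$. Let $A=a_2\partial_u^2+a_1\partial_u+a_0$ have real coefficients that are Borel in $t$ and bounded by $M$ in $C^\alpha(\R)$, with $a_2\ge1/M$. For Borel $f$ bounded in $C^\alpha$ and $g\in C^{2+\alpha}$, the equation $W(t)=g+\int_t^T(AW+f)\,ds$ has a unique solution bounded in $C^{2+\alpha}$, and
\[
\sup_t\|W\|_{C^{2+\alpha}}\le C(M,T,\alpha)\big(\|g\|_{C^{2+\alpha}}+\sup_t\|f\|_{C^\alpha}\big).
\]
If $f,g\ge0$, then $W\ge0$.
\item[(N)] \emph{De Giorgi--Nash estimate} \cite[Ch.~III, \S10]{LSU}. There is $\alpha=\alpha(K)\in(0,1)$ with the following property. Let $a$ be measurable with $1/(2K^3)\le a\le K^3/2$. Every bounded continuous weak solution of $\partial_tp+(ap'+f)'=0$ on $[t,\infty)\times\R$ satisfies $[p(t,\cdot)]_\alpha\le C(\sup|p|+\sup|f|)$.
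\end{itemize}
Fix this $\alpha$. Let $\cB_k$ be the Banach space of complex Borel functions of $(t,u,y)$ with finite norm
\[
\|f\|_k=\sup_{t,y}\|f(t,\cdot,y)\|_{C^{k+\alpha}(\R)} .
\]
Write $A_0=\frac12(\partial_u^2+\partial_u)$.

\begin{lemma}\label{lem:linear}
Let $A=a_2\partial_u^2+a_1\partial_u+a_0$ have real coefficients with $\|a_i\|_0\le M$ and $a_2\ge1/M$. For $f\in\cB_0$ and $g\in C^{2+\alpha}(\R)$, the equation $w=g+\cI(Aw+f)$ has a unique solution in $\cB_2$. Moreover:
\begin{enumerate}
\item[(i)] $\|w\|_2\le C(M,K)(\|f\|_0+\|g\|_{C^{2+\alpha}})$;
\item[(ii)] if $f,g\ge0$, then $w\ge0$;
\item[(iii)] if $a_1=a_0=g=0$ and $1/(2K^3)\le a_2\le K^3/2$, then $\|w\|_1\le C\sup|f|$, with $C$ independent of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take the data real. Substitute a path $s\mapsto Y_s$ into the coefficients and into $f$, and let $W$ be the solution given by (S). Then $W(s,\cdot)$ depends only on the path after time $s$. This dependence is measurable, because the method of continuity builds $W$ from the heat kernel by finitely many Neumann series. Define
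\[
w(t,u,y)=\E[W(t,u)\mid Y_t=y].
\]
The bound in (S) lets us differentiate twice under the expectation. By the Markov property,
\[
\E\big[A(s,Y_s)W(s,\cdot)\mid(Y_{s'})_{s'\le s}\big]=A(s,Y_s)\,w(s,\cdot,Y_s).
\]
Taking expectations in the equation for $W$ shows that $w$ is a solution. Properties (i) and (ii) hold for each path, hence for $w$.

For (iii), extend $W$ and $f$ by zero beyond $T$, and $a_2$ by $1/2$. Then $p=W'$ solves the equation in (N). Combine (N) with $\sup|W|\le T\sup|f|$ and the interpolation inequality
\[
\sup|W'|\le h^\alpha\sup_t[W']_\alpha+2h^{-1}\sup|W|.
\]
For a small $h=h(K)$, this gives (iii) for each path, and we average.

For uniqueness, first let $w=\cI A_0w$. Convolve in $u$ with any Schwartz function whose Fourier transform has compact support. Bernstein's and Gronwall's inequalities show that the convolution vanishes, so $w=0$. Now set $A_\tau=(1-\tau)A_0+\tau A$. If uniqueness holds at $\tau$ and $w=\cI A_{\tau'}w$, then (i), with source $(A_{\tau'}-A_\tau)w$, gives $\|w\|_2\le C(M,K)|\tau'-\tau|\,\|w\|_2$. Uniqueness therefore reaches $\tau=1$ in finitely many steps.
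\end{proof}

\subsection{A priori bounds}

Call $\psi\in\cB_2$ \emph{regular} if it is real, $\inf\psi>0$ and $\inf(\gamma\psi-\psi')>0$.

\begin{lemma}\label{lem:apriori}
Equation~\eqref{eq:psi} has at most one regular solution. Any such solution satisfies
\[
1/K\le\rho\le K,\qquad1/C\le\psi\le C,\qquad\|\psi\|_2\le C.
\]
\end{lemma}

\begin{proof}
Suppose regular functions satisfy $\psi_i=g_i+\cI F(\psi_i)$ for $i=1,2$, with $g_1\le g_2$. Regular functions form a convex set. Integrating the derivative of $F$ along the segment between them gives $F(\psi_2)-F(\psi_1)=A(\psi_2-\psi_1)$, with $A$ as in Lemma~\ref{lem:linear} for some finite $M$. Hence $\psi_1\le\psi_2$. In particular, regular solutions are unique.

For $h>0$ and $b\in\R$, the function $\tilde m(t,u,y)=e^{bh}m(t,u+h,y)$ solves \eqref{eq:m} with a different terminal value. The quotient $\tilde m/\omega$ is regular, and its terminal value is $\exp(bh-\int_u^{u+h}\gamma)$. This is at least $1$ for $b=K$ and at most $1$ for $b=1/K$. By comparison,
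\[
e^{-Kh}\le m(t,u+h,y)/m(t,u,y)\le e^{-h/K}.
\]
Letting $h\to0$ proves the bounds on $\rho$.

Now regard $\rho$ as given and read \eqref{eq:F} as $F(\psi)=a_2\psi''+a_1\psi'+a_0\psi$. Then $a_2=\Theta\rho^2/2$ lies in $[1/(2K^3),K^3/2]$, and $|a_1|,|a_0|\le C$. Lemma~\ref{lem:linear}(ii) gives $e^{-C(T-t)}\le\psi\le e^{C(T-t)}$. Hence $\psi'=(\gamma-1/\rho)\psi$ is also bounded by $C$.

Apply Lemma~\ref{lem:linear}(iii) to $\psi-1$, with source $a_1\psi'+a_0\psi$, to get $\|\psi\|_1\le C$. Since $\gamma\psi-\psi'=\psi/\rho\ge1/C$, it follows that $\|\rho\|_0\le C$ and $\|a_i\|_0\le C$. Lemma~\ref{lem:linear}(i) now gives $\|\psi\|_2\le C$.
\end{proof}

\subsection{Analytic continuation}

Put $\kappa=e^{1-\Theta}-1$ and
\[
\gamma_\lambda=1+\lambda(\gamma-1),\qquad\Theta_\lambda=1-\log(1+\lambda\kappa).
\]
Let $F_\lambda$ be \eqref{eq:F} with these data. For $0\le\lambda\le1$ they obey the bounds in (A1) and (A2), so Lemma~\ref{lem:apriori} applies uniformly in $\lambda$. At $\lambda=0$, the constant $1$ is a regular solution. At $\lambda=1$ we recover the original problem.

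\begin{lemma}\label{lem:holomorphic}
There is $\delta=\delta(K)\in(0,1)$ such that $\psi=1+\cI F_\lambda(\psi)$ has a holomorphic family of solutions $\lambda\mapsto\psi_\lambda\in\cB_2$ on
\[
\mathcal O=\{\lambda\in\C:\operatorname{dist}(\lambda,[0,1])<\delta\}.
\]
These solutions are regular for $\lambda\in[0,1]$. The corresponding functions $\rho_\lambda$ and $q_\lambda=\cI(\frac12\Theta_\lambda\rho_\lambda\psi_\lambda)$ are holomorphic in $\lambda$ and bounded by $C$ on $\mathcal O$.
\end{lemma}

\begin{proof}
Suppose $\psi_*$ is a regular solution at $\lambda_*\in[0,1]$. Both $\gamma_{\lambda_*}\psi_*-\psi_*'$ and $1+\lambda_*\kappa$ are at least $1/C$. Multiplication is bounded on $\cB_0$, so the reciprocal and the logarithm can be expanded in power series there. Thus $(\lambda,w)\mapsto F_\lambda(\psi_*+w)\in\cB_0$ is holomorphic and bounded by $C$ on a ball of radius $1/C$ about $(\lambda_*,0)$ in $\C\times\cB_2$. Write
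\[
F_\lambda(\psi_*+w)=F_{\lambda_*}(\psi_*)+Aw+Q(\lambda,w),
\]
where $A$ is the derivative in $w$ at $(\lambda_*,0)$. On the ball of half the radius, Cauchy's estimates give
\[
\|Q(\lambda,0)\|_0\le C|\lambda-\lambda_*|,\qquad\|D_wQ(\lambda,w)\|\le C(|\lambda-\lambda_*|+\|w\|_2).
\]

By Lemma~\ref{lem:apriori}, the coefficients of $A$ have $\cB_0$ norm at most $C$, and its leading coefficient is at least $1/(2K^3)$. Its solution operator $\mathcal S:\cB_0\to\cB_2$ from Lemma~\ref{lem:linear}, with $g=0$, therefore has norm at most $C$. For a sufficiently small $\delta(K)$ and $|\lambda-\lambda_*|<\delta$, the map $w\mapsto\mathcal SQ(\lambda,w)$ is a uniform contraction of a ball $\|w\|_2\le C\delta$. Its fixed point is holomorphic in $\lambda$, as a uniform limit of holomorphic iterates. Then $\psi_*+w$ solves the equation, the denominator of $\rho_\lambda$ stays away from zero, and the solution is regular for real $\lambda$.

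Start at $\lambda_*=0$ and repeat in steps of $\delta/2$. The same $\delta$ works at each step, by Lemma~\ref{lem:apriori}. We obtain a regular solution at every point of $[0,1]$ and a holomorphic family on a disc about each. Two such families agree on their overlap, by uniqueness for real $\lambda$ and the identity theorem.
\end{proof}

\subsection{Verification}

\begin{lemma}\label{lem:verify}
Let $\psi,\rho,q$ be the functions of Lemma~\ref{lem:holomorphic} at $\lambda=1$. With $\xi=xe^{r(T-t)}$,
\begin{equation}\label{eq:value}
v(t,x,y)=U(\xi)+\xi U'(\xi)\,q(t,\log\xi,y),\qquad\varrho(t,x,y)=\rho(t,\log\xi,y).
\end{equation}
The exposure $\beta=\varrho\vartheta$ is optimal. On $\Omega$, $v$ is Lipschitz and $\varrho$ is $\frac13$-H\"older in $(t,x)$, with constant $C$.
\end{lemma}

\begin{proof}
It suffices to treat $r=0$, with $x$ in a compact interval determined by $K$. Set $m=\omega\psi$, $f=\frac12\Theta e^u\rho m$ and $V=U(e^u)+\cI f$. Since
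\[
(e^u\rho m)'=e^u[\rho^2(m''-m')-2m],
\]
Equation~\eqref{eq:m} gives $V_x=m$ and $V_{xx}=-m/(x\rho)$. We claim that, for every admissible $\beta$ and $t\le t'\le T$,
\begin{equation}\label{eq:ito}
\E V(t',X_{t'},Y_{t'})=V(t,x,y)-\E\int_t^{t'}\frac{X_sm}{2\rho}\,|\beta_s-\rho\vartheta|^2\,ds .
\end{equation}

Partition $[t,t']$ with mesh $h$. On an interval $[a,b]$ of the partition, the definition of $V$ gives
\[
\E[V(b,X_a,Y_b)-V(a,X_a,Y_a)]=-\E\int_a^bf(s,\log X_a,Y_s)\,ds .
\]
The process $B$ remains Brownian after conditioning on the whole path of $Y$. It\^o's formula therefore gives
\[
\E[V(b,X_b,Y_b)-V(b,X_a,Y_b)]=\E\int_a^b\Big(X_s\,\beta_s\cdot\vartheta(Y_s)\,V_x+\tfrac12X_s^2|\beta_s|^2V_{xx}\Big)\,ds,
\]
with the derivatives evaluated at $(b,X_s,Y_b)$. Conditioning on the history up to $s$ replaces $\psi(b,\cdot,Y_b)$ by $P_{b-s}\psi(b)$ evaluated at $Y_s$. By \eqref{eq:psi}, $P_{b-s}\psi(b)-\psi(s)$ is uniformly $O(h)$. It is bounded in $C^2$, so its $u$-derivative is $O(\sqrt h)$.

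All integrands grow at most polynomially in $X_s^{\pm1}$, and these processes have all moments. Summing over the partition and letting $h\to0$ gives the integrand
\[
-\tfrac12\Theta X\rho m+Xm\,\beta\cdot\vartheta-Xm|\beta|^2/(2\rho),
\]
which proves \eqref{eq:ito}. The feedback $\beta=\rho\vartheta$ is bounded and Lipschitz in $u$, hence admissible. Taking $t'=T$ proves its optimality and $V=v$.

By time homogeneity, $v(t+h,x,y)$ is the value with initial time $t$ and horizon $T-h$. One may stop investing at $T-h$, so $v(t+h,x,y)\le v(t,x,y)$. Conversely, along the optimal wealth process, \eqref{eq:ito} and $|q(T-h)|\le Ch$ give
\[
v(t,x,y)\le\E U(X_{T-h})+Ch\le v(t+h,x,y)+Ch .
\]
Finally, $v$ is locally bounded in $C^3$ as a function of $x$. Interpolation makes $v_x$ and $v_{xx}$ $\frac13$-H\"older in $t$, and $|v_{xx}|\ge1/C$. This proves the last assertion.
\end{proof}

\section{Tensor decomposition derivation}\label{app:tensor}

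\subsection{Rules for weights}

Let $\mathcal G$ be a class of Borel functions on $S$, bounded by $1$, that contains $1$ and is closed under products and under every $P_s$. Under (A3), the product functions form such a class, because independence gives $P_s\prod_jg_j=\prod_jP_s^{(j)}g_j$. In this appendix, weights of functions of $y$ are taken with respect to $\mathcal G$, and we assume that $e^{-\Theta}$ has weight at most $K$. All representations are chosen measurably in their parameters.

There are three elementary rules.
\begin{enumerate}
\item If $f_1,f_2$ have weights at most $M_1,M_2$, then $f_1f_2$ has weight at most $M_1M_2$. Multiply independent samples.
\item $P_s$ does not increase weight. Apply it to the sampled function.
\item If $f_s$ has weight at most $b(s)$, then $\int f_s\,ds$ has weight at most $\bar b=\int b$. Draw $s$ with density $b/\bar b$, and multiply a sample for $f_s$ by $\bar b/b(s)$. The same holds for sums.
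\end{enumerate}
We say that $f(t,u,y)$ has \emph{cost at most $M$} if, for all $t$ and $u\ne\tilde u$, both
\[
f(t,u,\cdot)\qquad\text{and}\qquad\frac{f(t,u,\cdot)-f(t,\tilde u,\cdot)}{|u-\tilde u|^\alpha}
\]
have weight at most $M$. Costs add under sums. By the product rule for differences, a product of two functions has cost at most $2M_1M_2$. The operator $\cI$ multiplies cost by at most $T$.

By the construction in Lemma~\ref{lem:linear}, the solution of $w=\cI(A_0w+f)$ is
\[
(\cK f)(t)=\int_0^{T-t}H_sP_sf(t+s)\,ds,\qquad H_sk(u)=\E\,k(u+s/2+\sqrt sZ),
\]
where $Z$ is standard normal.

\begin{lemma}\label{lem:heat}
If $f$ has cost at most $M$, then $\cK f$, $(\cK f)'$ and $(\cK f)''$ have cost at most $CM$.
\end{lemma}

\begin{proof}
Let $\mathrm{He}_j$ be the Hermite polynomials. For $j\ge1$, Gaussian integration by parts gives
\[
\partial_u^jH_sk(u)=s^{-j/2}\,\E\big[\mathrm{He}_j(Z)\big(k(u+s/2+\sqrt sZ)-k(u+s/2)\big)\big].
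\]
Take $k=P_sf(t+s)$, draw $Z$, and then draw a sample for the difference. The resulting coefficient has second moment at most $M^2s^{\alpha-j}\E[\mathrm{He}_j(Z)^2|Z|^{2\alpha}]$. Thus $\partial_u^jH_sP_sf(t+s,u,\cdot)$ has weight at most
\begin{equation}\label{eq:heat}
CMs^{(\alpha-j)/2},\qquad j=1,2,3.
\end{equation}
For $j=0$ the weight is at most $M$. These bounds are integrable for $j\le2$, which handles the values of the three functions.

Consider differences at distance $h=|u-\tilde u|$. If $h\ge1$, use the two values separately. If $h<1$, differences of $\cK f$ and $(\cK f)'$ are integrals of their derivatives, so they have weight at most $CMh$. For $(\cK f)''$, split the time integral at $h^2$. Below $h^2$, use \eqref{eq:heat} with $j=2$ at both endpoints. Above it, integrate \eqref{eq:heat} with $j=3$ between the endpoints. The total weight is at most
\[
CM\int_0^{h^2}s^{\alpha/2-1}\,ds+CMh\int_{h^2}^\infty s^{(\alpha-3)/2}\,ds\le CMh^\alpha.\qedhere
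\]
\end{proof}

\subsection{Taylor coefficients and resummation}

\begin{lemma}\label{lem:taylor}
The coefficients of $\lambda^n$ in $\rho_\lambda$ and $q_\lambda$ have cost at most $C^{n+1}$.
\end{lemma}

\begin{proof}
Write $w=\psi_\lambda-1=\sum_{n\ge1}w_n\lambda^n$ and
\[
z=(z_1,\dots,z_6)=\big(\lambda\kappa,\ \lambda(\gamma-1),\ \lambda\gamma',\ w,\ w',\ w''\big).
\]
By \eqref{eq:F}, $F_\lambda(1+w)$ is a fixed function of $z$, holomorphic near $0$ and vanishing there. At $z_1=z_2=z_3=0$ we have $\rho=1+z_5+O(|z|^2)$, so its linear part in the last three variables is $(z_6+z_5)/2=A_0w$. Hence, for small $\lambda$,
\begin{equation}\label{eq:recursion}
w=\cK N(z),
\end{equation}
where $N$ is a fixed convergent power series that contains none of the monomials $1,z_4,z_5,z_6$. Comparing coefficients expresses $w_n$ through $w_1,\dots,w_{n-1}$.

Choose $C_1=C_1(K)$ to exceed the constant in Lemma~\ref{lem:heat} and the costs of $\kappa$, $\gamma-1$ and $\gamma'$. Let $\bar N$ be $N$ with its coefficients replaced by their absolute values. The scalar equation
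\[
M=C_1\bar N(2C_1\lambda,2C_1\lambda,2C_1\lambda,2M,2M,2M)
\]
has a solution $M(\lambda)=\sum_{n\ge1}M_n\lambda^n$ holomorphic near $0$, because the derivative of its right side in $M$ vanishes at the origin. Thus $0\le M_n\le C^n$.

Induction in \eqref{eq:recursion} shows that $w_n,w_n',w_n''$ have cost at most $M_n$; the factors $2$ account for the product rule. Finally, $\rho_\lambda$ and $\Theta_\lambda\rho_\lambda\psi_\lambda$ are fixed convergent power series in $z$. Substituting the same majorants and applying $\cI$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:resum}
Let $f_\lambda=\sum_kf^{(k)}\lambda^k$ be $\rho_\lambda$ or $q_\lambda$. For $0<\eps<1$ there are $n\le C\log(2/\eps)$ and real numbers $b_k$, depending only on $K$ and $\eps$, such that
\[
\sup\Big|f_1-\sum_{k=0}^nb_kf^{(k)}\Big|\le\eps,\qquad|b_k|\le C2^k .
\]
The approximating sum has cost at most $C\eps^{-\nu}$.
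\end{lemma}

\begin{proof}
Following \cite{Barvinok}, put
\[
a=1-e^{-1-4/\delta},\qquad\phi(\zeta)=-\frac\delta4\log(1-a\zeta),\qquad\zeta_*=\frac{1-e^{-4/\delta}}a<1.
\]
For $|\zeta|<1$ we have $-\delta/4<\operatorname{Re}\phi<1+\delta/4$ and $|\operatorname{Im}\phi|<\pi\delta/8$. So $\phi$ maps the unit disc into $\mathcal O$, with $\phi(0)=0$ and $\phi(\zeta_*)=1$.

By Lemma~\ref{lem:holomorphic}, the Taylor coefficients of $\zeta\mapsto f_{\phi(\zeta)}$ are bounded by $C$. Truncating at order $n$ and evaluating at $\zeta_*$ gives an error of at most $C\zeta_*^n$. The truncated sum is $\sum_{k\le n}b_kf^{(k)}$, with
\[
b_k=\sum_{j=k}^n\zeta_*^j\,[\zeta^j]\phi(\zeta)^k.
\]
Since $|\phi|\le2$, we have $|b_k|\le2^k/(1-\zeta_*)$. Lemma~\ref{lem:taylor} bounds the cost by $C^{n+1}\le C\eps^{-\nu}$.
\end{proof}

\subsection{Rank, circuits and sampling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
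For fixed $(t,x)$, Lemma~\ref{lem:resum} and \eqref{eq:value} approximate $f(t,x,\cdot)$ uniformly within $\eps/2$ by a real function of weight at most $C\eps^{-\nu}$. By Lemma~\ref{lem:verify}, we can partition $[0,T]\times[1/K,K]$ into at most $C\eps^{-6}$ rectangles on which $f$ varies by at most $\eps/2$ for every $y$. Choose one such approximation for each rectangle, multiply it by the indicator of that rectangle, and sum. These indicators are product functions of $(t,x)$, so (i) follows from rule 3.

For (ii), write $f_{\eps/2}=\E[cg]$ and $\Lambda=\E|c|$. We may assume $\Lambda>0$. Reweight the probability measure by $|c|/\Lambda$ and absorb the phase of $c$ into one factor. This gives
\begin{equation}\label{eq:mean}
f_{\eps/2}=\Lambda\,\E g,\qquad\Lambda\le C\eps^{-\nu}.
\end{equation}
The average of $R$ independent copies of $\Lambda g$ has expected squared $L^2(\mathbb P)$ error at most $\Lambda^2/R$. Take $R=\lceil4\Lambda^2/\eps^2\rceil$, choose a realization that meets this bound, and take its real part.
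\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
Rescale $\Omega$ to $[-1,1]^{D+2}$, where $v$ is $CH$-Lipschitz. Let $\mathsf B_L$ be the tensor-product Bernstein operator of degree $L$. It averages values on a grid of $(L+1)^{D+2}$ points, with variance at most $1/L$ in each coordinate. Hence
\[
\sup|\mathsf B_Lv-v|\le CH\sqrt{(D+2)/L}\le\eps/4
\]
for some $L\le CH^2D\eps^{-2}$.

Apply Hoeffding's inequality to \eqref{eq:mean} and take a union bound over the grid. This gives a function $p=(\Lambda/R)\operatorname{Re}\sum_ig^{(i)}$ within $3\eps/4$ of $v$ on the grid, with $R\ge2$ as stated. Therefore $\sup|\mathsf B_Lp-v|\le\eps$. Each $\mathsf B_Lg^{(i)}$ is a product of complex polynomials of degree at most $L$, bounded by $1$ on $[-1,1]$.

For such a factor $k$, the polynomial $Q(\zeta)=\zeta^Lk((\zeta+\zeta^{-1})/2)$ has degree at most $2L$ and is bounded by $1$ on the unit circle. By \cite{MW}, for a unitary $V$, the matrix $Q(V)$ is a block of a circuit with one ancilla qubit, $O(L)$ controlled uses of $V$ and $O(L)$ single-qubit gates. Take $V=R_x(-2\arccos z_j)$, which has eigenvalue $e^{i\arccos z_j}$ on $|+\rangle$, and append $V^{-L}$. The resulting two-qubit circuit has diagonal matrix element $k(z_j)$ on $|0\rangle|+\rangle$.

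As in \cite[Theorem~3]{WLST}, tensor these circuits over $j$, control them on a uniform superposition of $i$, and apply the Hadamard test. The expectation is $\mathsf B_Lp/\Lambda$. There are $O(RDL)$ single-qubit gates with $O(\log R)$ controls each, and the resource count of that theorem gives the stated width and depth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $\mathcal G$ consist of all Borel functions bounded by $1$. Then $e^{-\Theta}\in\mathcal G$, so Lemma~\ref{lem:resum} holds without (A3). Its proof and the preceding rules specify a sampler of pairs $(c,g)$ with $\E|c|^2\le C\eps^{-\nu}$. Sums are sampled in proportion to their majorants, times and intermediate points from uniform or power-law densities, and increments from Gaussian laws.

A sample of order $n$ in \eqref{eq:recursion} is a tree with $n$ leaves, each labeled by $\kappa$, $\gamma-1$ or $\gamma'$. Every application of $\cK$ acts on a single leaf or on a product of at least two factors. The tree therefore has $O(n)$ vertices. At each vertex there are at most $C^n$ summands to choose from. Since $n\le C\log(2/\eps)$, computing the majorants and the $b_k$ and drawing a tree take at most $C\eps^{-\nu}$ operations.

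The sampled function $g$ is built from $1$ and $e^{-\Theta}$ by products and operators $P_s$. We estimate $g(y)$ recursively. At a product, multiply independent estimates. At $P_s$, draw a new state from $P_s(y,\cdot)$ and continue there. The result is conditionally unbiased and has modulus at most $1$. Multiplying by $c$, averaging $C\eps^{-\nu}$ independent copies, and using \eqref{eq:value} proves the theorem.
\end{proof}

\section{Lower bound derivation}\label{app:exact}

\subsection{Exact rank}

\begin{lemma}\label{lem:affine}
Let $\phi$ be an increasing real-analytic diffeomorphism of $\R$. If $e^{-\phi}$ and $e^{-\phi^{-1}}$ extend meromorphically to $\C$, then $\phi$ is affine.
\end{lemma}

\begin{proof}
Call the extensions $\Phi$ and $\Psi$. The function $\phi=-\log\Phi$ continues along every path that avoids the zeros and poles of $\Phi$, and the identity $\Psi(\phi(z))=e^{-z}$ persists.

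Suppose $z_0$ is a zero or pole. Near it, write $\Phi=\chi^k$, where $k\ne0$ is an integer and $\chi$ is a local coordinate vanishing at $z_0$. Choose $\chi$ so that a continued branch is $\phi=-k\log\chi$. Then
\[
\Psi(w)=\exp\big(-\chi^{-1}(e^{-w/k})\big)
\]
throughout a half-plane where $\operatorname{Re}(w/k)$ is large. So $\Psi(w)\to e^{-z_0}$ along one end of the real axis. This is impossible, since on that axis $\Psi=e^{-\phi^{-1}}$ tends to $0$ or $\infty$.

Hence $\phi$ is entire. By symmetry its inverse is entire, and every automorphism of $\C$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For constant $\gamma$, Merton's formula has rank at most two. For the converse, put $s=T-t$ and $J(z)=(U')^{-1}(e^{-z})$. The duality formula \cite{KLS,CH} states that $v_x(T-s,h(s,z))=e^{-z}$, where
\[
h(s,z)=e^{-rs}\,\E J\big(z+(r-\Theta/2)s+\sqrt{\Theta s}\,Z\big).
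\]
By (A2), $1/K\le J'/J\le K$. For $s>0$, the function $h$ is therefore jointly real-analytic, and it and its derivatives are entire in $z$. Moreover, $h(s,\cdot)$ is an increasing diffeomorphism from $\R$ onto $(0,\infty)$, and
\begin{equation}\label{eq:dual}
h_s=\tfrac12\Theta h_{zz}+(r-\Theta/2)h_z-rh .
\end{equation}

Suppose $v$ has finite rank on a rectangle. Then so does $v_x$, and its sufficiently large minors vanish everywhere by analyticity. The functions $v_x(t,\cdot)$, $0<t<T$, thus span a finite-dimensional space $E$.

For any $t_0=T-s_0$, the derivatives $\partial_t^nv_x(t_0,\cdot)$ also span $E$. Indeed, a linear functional on $E$ that annihilates them annihilates every $v_x(t,\cdot)$, by analyticity. In the coordinates $(s,z)$, differentiation in $s$ at fixed $x$ is $\partial_s-(h_s/h_z)\partial_z$. Applying this operator repeatedly to $e^{-z}$ gives functions meromorphic in $z$. Hence every element of $E$, composed with $h(s_0,\cdot)$, is meromorphic on $\C$.

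For $\phi=h(s,\cdot)^{-1}\circ h(s_0,\cdot)$, this shows that $e^{-\phi(z)}=v_x(T-s,h(s_0,z))$ is meromorphic. Exchanging $s$ and $s_0$ gives the same for $e^{-\phi^{-1}}$. By Lemma~\ref{lem:affine}, $\phi(z)=a(s)z+b(s)$.

Exponentials with distinct exponents are linearly independent, so $a(s)$ takes finitely many values. It is continuous and $a(s_0)=1$, hence $a\equiv1$. Thus $h(s,z)=h_0(z-b(s))$, where $h_0=h(s_0,\cdot)$. Equation~\eqref{eq:dual} at $s_0$ becomes
\[
\tfrac12\Theta h_0''+kh_0'-rh_0=0
\]
for a real constant $k$. Since $r\ge0$, the characteristic roots are real and at most one is positive. As $h_0(z)\to0$ when $z\to-\infty$, the function $h_0$ is a single exponential. So is $J=\lim_{s\to0}h(s,\cdot)$, and therefore $\gamma$ is constant.
\end{proof}

\subsection{Approximate rank}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $n=\lfloor1/(5\eps^2)\rfloor$, $D=2n$, $T=1$, $r=0$ and $U=\log$. In the market of Section~\ref{sec:correlated}, use constant factors $y_j\in\{-1,1\}$ and $\theta_j=y_j/\sqrt n$. Give assets $j$ and $n+j$ correlation $1/2$, and make all other pairs uncorrelated. Then
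\[
\Theta=\frac83-\frac4{3n}\sum_{j=1}^ny_jy_{n+j}\in[4/3,4],\qquad v(0,1,y)=\Theta(y)/2.
\]
Let $\mathbb P$ fix $t=0$, $x=1$ and choose $y$ uniformly. As a kernel between the first $n$ and the last $n$ coordinates, $v$ has $n$ singular values equal to $2/(3n)$. A tensor-decomposed function of rank $R$ has matrix rank at most $2R$ across this split. If $R\le n/4$, the Eckart--Young theorem gives
\[
\|v-p\|_{L^2(\mathbb P)}^2\ge(n-2R)\frac4{9n^2}\ge\frac2{9n}>\eps^2 .
\]
Hence $R>n/4\ge1/(40\eps^2)$.
\end{proof}

\end{document}
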